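# Evaluating Decision Support Systems without a Domain Pivot: A Complete Criterion under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of deploying or retraining a Decision Support System (DSS) often has to be assessed from labelled data in one domain and unlabelled data in another. Boeken, Zoeter and Mooij (2024) tie this task to the measurement of a *domain pivot*, which does not exist when the agent's action and the outcome have a hidden common cause. We determine when a pivot can be dispensed with. For a DSS that acts through one agent, every pattern of hidden confounding falls into one of three classes, which can be told apart in polynomial time. With a pivot, the target regression is always identified. Without a pivot but with a *domain proxy*, it is identified at generic models, by an explicit formula. With neither, even the target mean is unidentified on an open dense set of models, whatever experiments are run in the source domain. This holds on general state spaces, for densities bounded away from zero and infinity and proxies with at least as many values as the outcome. For any number of agents we characterise when repeated regression on suitable pseudo-labels succeeds, and we show that with two unconfounded agents generic identifiability is no longer a property of the graph. For one agent and finite state spaces of any size, a linear program in the source distribution decides identifiability at every model with positive mechanisms, and gives the width of the identified set up to a constant.

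## 1 Introduction

A DSS shows a prediction $\hat Y$ to an agent, who acts on it and thereby changes the outcome $Y$. Data collected under one version of the system therefore need not describe what happens under another. Boeken et al. (2024) model this as a shift between domains, indexed by a deployment indicator $D$ and model parameters $\Theta$. They consider three tasks: estimating the deployment effect (T1), the retraining effect (T2) and the baseline predictor (T3). Each requires the mean of $Y$, or its regression on features $X$, in a target domain where $Y$ is not recorded.

Their main result assumes that further variables $Z$ are recorded in both domains. It states that, under absolute continuity, the target regression is identifiable if and only if $\{X,Z\}$ is a *domain pivot*, meaning $Y\perp\!\!\!\perp D,\Theta\mid X,Z$. The regression can then be estimated by *repeated regression* (Boeken et al., 2023): fit $\mathbb E[Y\mid X,Z]$ in the source, and regress the resulting pseudo-labels on $X$ in the target.

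Human agents often act on information that is never recorded, and then there is typically no pivot. The necessity of a pivot, however, only says that *some* pair of models cannot be distinguished. It leaves open whether this happens at the model that generated the data. In the following example it does not.

**Example 1.** Fix the value of $X$. Let $U\sim\mathrm{Ber}(1/2)$ be a severity that the agent sees but does not record, let $A$ be a binary action, and let $Y\sim\mathrm{Ber}(0.2+0.6U-0.1A)$. Without the DSS we have $A\sim\mathrm{Ber}(0.2+0.6U)$, and with the DSS we have $A\sim\mathrm{Ber}(0.9)$. The deployment effect is $0.41-0.45=-0.04$. Labels are available only without the DSS, but both domains contain a routine record $W\sim\mathrm{Ber}(0.3+0.4Y)$. Repeated regression converges to an effect of $+0.104$ with $Z=\{A\}$, and to about $+0.081$ with $Z=\{A,W\}$. Both have the wrong sign. Yet the pseudo-label $(W-0.3)/0.4$ has the same mean as $Y$ in every domain.

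This correction is classical. The difficulty is to decide, for an arbitrary pattern of hidden confounding, whether any correction exists.

**Contributions.** We define *domain proxies* and prove that pivots and proxies together exhaust the graphs in which T1–3 are generically solvable (Theorem 6). The theorem covers all graphs with one agent, and many with several. It improves the result of Boeken et al. in both directions, using the same data. It gives identification in graphs without a pivot, and in the remaining graphs it proves failure on an open dense set of models. For all graphs, we characterise when pseudo-labels exist (Theorem 8). We show that no graphical criterion for generic identifiability can cover all graphs (Proposition 9). For finite state spaces and one agent we remove both genericity and the condition on the number of values, and we bound the width of the identified set from both sides (Theorem 11). This addresses the question of Boeken et al. about bounds when the pivot condition fails. Finally, we allow labels to be selected on the outcome itself (Proposition 12).

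### 1.1 Related work

Correa and Bareinboim (2019) give a complete algorithm for transporting a conditional distribution to a partially measured target. Their notion of identifiability, like that of Boeken et al., is uniform over all models of a graph. The first case of our theorem belongs to that theory, and we do not claim it as new. Karvanen (2026) shows that witnesses of non-identifiability can be chosen faithful, by enlarging the state spaces. This does not decide what happens at generic models.

Inverting a stable measurement mechanism goes back at least to Rogan and Gladen (1978). It underlies effect restoration (Kuroki and Pearl, 2014) and label shift correction (Lipton et al., 2018). The closest work is by Rambachan et al. (2024). They identify effects from a post-outcome variable whose conditional distribution is stable across samples, and show that using it as a surrogate (Athey et al., 2019) causes bias. Example 1 is an instance of their idea. Our proxies need not satisfy any such conditional independence, and we prove a converse.

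Our identification formula uses a bridge function in the sense of Miao et al. (2018). The proximal ID algorithm (Shpitser et al., 2023) combines bridge functions with graphical reductions, and Guo et al. (2026) give graphical conditions for recovering a full law from proxies. Both provide sufficient conditions. Allman et al. (2015) study generic identifiability in small networks with a hidden variable, and Andrews (2017) studies the genericity of completeness conditions.

We use the kernel calculus of Tian and Pearl (2002) and the reachable sets of Richardson et al. (2023). Our construction of indistinguishable models builds on the perturbation argument of Evans (2018) and the parity models of Shpitser and Pearl (2006). Appendix A gives further comparisons, including with work on bounds.

## 2 Causal modelling of decision support systems

In the model of Boeken et al., $\hat Y$ is a function of $(X,\Theta)$ and has the same children as $D$. Fix a source value and a target value of $(D,\Theta)$. A star marks the target domain, so the quantity of interest is $\mathbb E^*[Y\mid X]$.

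Let $G$ be the latent projection of the causal graph onto $V=\{X,Y\}\cup Z$, with the input nodes omitted. Let $S\subseteq V$ be the set of *shifted* variables, which are the children of $D$ in the projection. They may depend on $X$ directly, and we impose no relation between their source and target mechanisms. (For T2 this describes the values of $X$ at which the two prediction models disagree. At other values the domains coincide.)

**Assumption 1.** $G$ is an acyclic directed mixed graph. The vertex $X$ is a parent of every vertex in $S$, and is not a descendant of $Y$.

We write $G[C]$ for the subgraph induced by $C\subseteq V$. Its *districts* are its components under bidirected edges, and its *sinks* are its vertices without children in $C$. A *clique* is a set whose vertices are pairwise joined by bidirected edges. If $\hat Y$ has a single child before projection, measured or not, then $S$ is a clique. We call this the case of *one agent*.

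### 2.1 Identifiability at a model

Each variable $v$ takes values in a Borel subset of a Euclidean space, with a reference probability measure $\lambda_v$ that is not a point mass. We write $\lambda_C=\bigotimes_{v\in C}\lambda_v$ and $\lambda=\lambda_V$. The outcome is real-valued, with $\int|y|\,d\lambda_Y<\infty$. The *size* of $v$ is the number of points in the support of $\lambda_v$, where all infinite sizes count as equal. A variable of finite size takes only these values, and we let $\lambda_v$ be uniform.

**Definition 1 (Model).** A *model* has finitely many independent exogenous variables, each attached to a clique of $G$. Write $U_v$ for those attached to $v$. Each $v$ has bounded measurable conditional $\lambda_v$-densities $p_v(v\mid \mathrm{pa}(v),U_v)$ and $p_v^*(v\mid\mathrm{pa}(v),U_v)$, called *mechanisms*, with $p_v=p_v^*$ for $v\notin S$. The model is *regular* if its mechanisms are also bounded away from zero.

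On finite state spaces every structural causal model compatible with $G$ is a model in this sense. For $C\subseteq V$ define the kernel

$$Q[C]=\mathbb E_U\prod_{v\in C}p_v(v\mid\mathrm{pa}(v),U_v),$$

and define $Q^*[C]$ likewise. These are functions of $C\cup\mathrm{pa}(C)$, namely the densities of $C$ under intervention on all other variables. The source and target densities are $p=Q[V]$ and $p^*=Q^*[V]$.

**Definition 2 (Identifiability).** A quantity is *identified at* a regular model $M$ if it takes the same value in every model that has the same $\mathbb P(X,Y,Z)$ and $\mathbb P^*(X,Z)$ as $M$. These other models need not be regular, and may have any exogenous variables.

Fix any choice of exogenous variables. With the supremum norm on mechanisms, the regular models form an open convex subset of a closed affine subspace of a Banach space. A property holds *generically* if it holds on a countable intersection of open dense subsets. If all variables, including the exogenous ones, have finite size, then the exceptional sets in our results also have Lebesgue measure zero.

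**Definition 3 (Pseudo-labels).** A regular model $M$ *admits pseudo-labels* if there are bounded functions $h_n(X,Z)$ such that $\mathbb E^*[h_n\mid X]\to\mathbb E^*[Y\mid X]$ in $L^1$, in every model with the same source distribution as $M$.

Pseudo-labels can thus be prepared from source data alone, and they remain valid however the agent responds. Their existence implies identifiability at $M$.

### 2.2 Domain proxies: children that can be separated from the outcome

Let $\Omega$ be the set of ancestors of $\{X,Y\}$, including $X$ and $Y$. It contains no child of $Y$. For $C\ni Y$, let $K(C)$ be the district of $Y$ in $G[C]$, and put

$$B=K(\Omega),\qquad \bar B=B\cup\mathrm{pa}(B).$$

A set is *reachable* if it can be obtained from $V$ by repeatedly deleting a sink of the current induced subgraph, or passing to one of its districts.

**Definition 4 (Domain proxy).** A child $W$ of $Y$ is a *domain proxy* if there is a reachable set $C\supseteq B\cup\{W\}$ with $W\notin K(C)$.

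**Lemma 5.** Whether a child $W$ of $Y$ is a domain proxy is decided in polynomial time as follows. Start with $C=V$. Replace $C$ by the ancestors of $B\cup\{W\}$ in $G[C]$. If $W\notin K(C)$, answer yes. Otherwise replace $C$ by $K(C)$ and repeat. Answer no when $C$ stops changing.

**Example 2.** In both graphs below, $S=\{A\}$ and $X$ is a parent of every other variable.

(i) Take $A\to Y\to R\to L\to W$, $Y\to W$ and $Y\leftrightarrow A\leftrightarrow R\leftrightarrow W$. No set d-separates $D$ from $Y$, or from a child of $Y$. Still, $W$ is a proxy: pass to the district $\{A,Y,R,W\}$ and delete the sink $R$.

(ii) Take $A\to L\to Y\to W$ and $Y\leftrightarrow A\leftrightarrow W$. The kernel $Q[\{W\}]$ is invariant, and is identified from the source because $\{W\}$ is reachable. Still, $W$ is not a proxy, since it has a bidirected edge to $A\in B$.

For identification we require that the DSS does not shift the children of $Y$ by a separate route.

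**Assumption 2.** Every vertex of $S$ that lies in the same district of $G$ as a child of $Y$ belongs to $B$ or has a bidirected edge to $B$.

We use this assumption only when $B\cap S\neq\emptyset$, and then it holds automatically for one agent. It also holds for any number of agents whose shifted variables lie in $B$ or in districts without children of $Y$.

To state the identification formula, suppose that a proxy exists. We show in Appendix B that there is then a *reduction*. This is a sequence of steps from $V$ to $B$, each deleting a sink or passing from the current set $C$ to $K(C)$, with two properties:

- The sets $N_1,\dots,N_k$ discarded by steps of the second kind contain no child of $Y$.
- Some proxy $W$ is deleted as a sink from a set $C_W$ with $W\notin K(C_W)$.

Let $N$ be the district of $W$ in $G[C_W]$, and define

$$\omega=\frac{\int Q^*[\Omega\setminus B]\,d\lambda_{\Omega\setminus\bar B}}{\prod_{j=1}^kQ^*[N_j]},\qquad \kappa=\frac{Q[N]}{Q[N\setminus\{W\}]},\qquad \mathsf T\beta=\int\beta\,\kappa\,d\lambda_W. \tag{1}$$

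Here $\beta$ ranges over bounded functions of $(N\cup\mathrm{pa}(N))\setminus\{Y\}$. The weight $\omega$ does not depend on $y$ and is determined by the unlabelled target distribution. The kernel $\kappa$ is determined by the source distribution. We can now state our main result.

**Theorem 6.** Let Assumption 1 hold.

**(a)** Suppose $B\cap S=\emptyset$. Then $\Omega\setminus\{Y\}$ is a domain pivot, and $\mathbb E^*[Y\mid X]$ is identified at every regular model.

**(b)** Suppose $B\cap S\ne\emptyset$ and there is a domain proxy. Let Assumption 2 hold, and let every proxy have size at least that of $Y$. Then $\mathbb E^*[Y\mid X]$ is identified generically, though not at every regular model. Generically there are $\beta_n$ with $\mathsf T\beta_n\to y$ in $L^1(\lambda)$, and for any such sequence

$$\mathbb E^*[Y\mid X]=\lim_{n\to\infty}\mathbb E^*[\omega\beta_n\mid X]\quad\text{in }L^1. \tag{2}$$

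**(c)** Suppose $B\cap S\neq\emptyset$ and there is no domain proxy. Then on an open dense set of regular models neither $\mathbb E^*[Y\mid X]$ nor $\mathbb E^*[Y]$ is identified. This remains true if all source kernels $Q[C]$, $C\subseteq V$, are given.

Parts (a) and (c) need neither Assumption 2 nor the condition on sizes. For a binary outcome the condition on sizes is automatic.

**Corollary 7.** Suppose that there is one agent, and that every child of $Y$ has size at least that of $Y$. Each of the deployment effect, the retraining effect and the baseline predictor is generically identified if and only if $B\cap S=\emptyset$ or there is a domain proxy.

Indeed, up to sign the first two quantities are $\mathbb E^*[Y]-\mathbb E[Y]$, and the third is $\mathbb E^*[Y\mid X]$.

### 2.3 Several agents

Let $G^+$ be obtained from $G$ by joining all pairs in $S$ with bidirected edges. This graph determines the scope of repeated regression, with no need for Assumption 2.

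**Theorem 8.** Let Assumption 1 hold, and let every child of $Y$ have size at least that of $Y$. If $B\cap S=\emptyset$, or if $G^+$ has a domain proxy, then generic regular models for $G$ admit pseudo-labels. Otherwise there is an open dense set of regular models for $G$ that do not.

For identification by arbitrary methods, some restriction like Assumption 2 is unavoidable.

**Proposition 9.** Let $G$ have edges $A\to L\to Y\to W$, $A\to W$ and $A\leftrightarrow Y$, with $X$ a parent of every other variable and $S=\{A,W\}$. Let $X$ be finite, let $A,Y,W$ be binary, and attach a fair binary exogenous variable to $\{A,Y\}$. Then $\mathbb E^*[Y\mid X]$ is generically identified if $L$ has three values, and generically not identified if $L$ has two values.

Hence no criterion that depends only on $(G,S)$ decides generic identifiability for all graphs, even for binary outcomes.

### 2.4 Finite state spaces: every regular model

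Several small proxies may together identify a large outcome, and special models may behave differently from generic ones. Both possibilities are captured by the following linear conditions on a change of the target kernels.

**Definition 10 (Variation).** Let $S_0\subseteq S$ be a non-empty clique. A *variation anchored at $S_0$* is a family of bounded functions $\delta_C$ of $C\cup\mathrm{pa}(C)$, indexed by the reachable sets, such that:

- **(V1)** $\delta_C=0$ if $C\cap S_0=\emptyset$.
- **(V2)** $\int\delta_C\,d\lambda_v=\delta_{C\setminus\{v\}}$ for every sink $v$ of $G[C]$.
- **(V3)** $\delta_C=\delta_K\,Q^*[C\setminus K]$ if $C\cap S_0\neq\emptyset$, where $K$ is the district of $G[C]$ containing $C\cap S_0$.

Suppose that all sizes are finite and that $S$ is a non-empty clique, and take $S_0=S$. In (V3) we then have $Q^*[C\setminus K]=Q[C\setminus K]$, so the source distribution determines the space of variations. Let $\mathcal D_x$ be the space of slices $\delta_V(x,\cdot)$, viewed as functions of $(y,z)$. We now allow the target to record only $X$ and a subset $Z'\subseteq Z$. Define

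$$\Delta(x)=\min_{h,\ \varphi\perp\mathcal D_x}\ \max_{y,z}\ \big|y-h(z')-\varphi(y,z)\big|. \tag{3}$$

This is a linear program.

**Theorem 11.** In this setting, let $M$ be any regular model, and let $(h,\varphi)$ attain (3).

**(a)** Every model with the same source distribution as $M$ satisfies

$$\big|\,\mathbb E^*[Y\mid x]-\mathbb E^*[h(Z')\mid x]-\mathbb E[\varphi(Y,Z)\mid x]\,\big|\le\Delta(x).$$

**(b)** The values of $\mathbb E^*[Y\mid x]$ in regular models with the same $\mathbb P(X,Y,Z)$ and $\mathbb P^*(X,Z')$ as $M$ include an interval of length $c\,\Delta(x)$. The constant $c>0$ depends only on $G$, the sizes, and a lower bound on the mechanisms of $M$.

The identified set therefore has diameter between $c\,\Delta(x)$ and $2\Delta(x)$, and is a single point exactly when $\Delta(x)=0$. So identifiability can be decided before any target data are collected. Whenever it holds, repeated regression on a suitable pseudo-label achieves it.

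## 3 Estimation

Formula (2) keeps the second stage of repeated regression and replaces the first. One estimates $\kappa$ from the labelled sample, solves $\mathsf T\beta=y$, estimates $\omega$, and regresses $\omega\beta$ on $X$ in the target sample. On finite state spaces, generically, $\beta$ is obtained by inverting non-singular matrices (see the proof of Lemma 15). The plug-in estimator is then a rational function of the empirical frequencies whose denominators do not vanish at the true values. By the delta method it is root-$n$ consistent. On infinite state spaces the equation for $\beta$ can be ill-posed, and we claim no rate.

**Example 1 (continued).** Delete the sink $W$ and pass to $B=\{A,Y\}$. This gives $\omega=1$ and $\beta=(W-0.3)/0.4$. Since $\mathbb P^*(W=1)=0.464$, formula (2) returns the correct mean $0.41$.

**Example 2 (continued).** In graph (i), let all variables other than $X$ be binary. Fix values $a$ and $l$, and put

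$$k_y(x)=\sum_r\mathbb P(r\mid x,a,y)\,\mathbb P(W=1\mid x,a,y,r,l).$$

Wherever $k_1\ne k_0$, we obtain

$$\mathbb E^*[Y\mid X]=\mathbb E^*\!\left[\frac{\mathbb 1\{L=l\}}{\mathbb P(l\mid X,R)}\cdot\frac{W-k_0(X)}{k_1(X)-k_0(X)}\ \middle|\ X\right].$$

For graph (ii), Theorem 6(c) shows that generically there is no identification formula of any kind.

## 4 Sample selection bias and selective labelling

Boeken et al. treat selection by requiring that the pivot also separates $Y$ from the selection indicator. This excludes selection on the outcome. A proxy tolerates such selection.

**Proposition 12.** Let $S$ be a clique with $B\cap S\neq\emptyset$. Suppose that a source unit is recorded with an unknown probability $\rho$, which is a function of the variables in $\bar B$ and is bounded away from zero. The observed source density is then proportional to $\rho p$. Parts (b) and (c) of Theorem 6 remain true when this density replaces $p$ in the data.

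In Example 1, selection may thus depend jointly on $X$, $A$ and $Y$.

## 5 Discussion

For one agent, and under the condition on sizes, pivots and proxies are the only two graphical sources of generic identification. A proxy is a consequence of the outcome, so it has to be generated in the target domain. It is relevant when that domain has been in operation but its labels are missing, as with records that predate the DSS or a pilot whose outcomes have not been adjudicated. If only intended actions and other pre-outcome variables are available, there is no proxy. Theorem 6(c) then shows that a pivot is needed even at generic models.

Our results assume regular mechanisms, which is stronger than the absolute continuity under which Boeken et al. use a pivot. In particular we do not treat deterministic agents. When the proxies are smaller than the outcome, we have an algebraic criterion on finite state spaces but no graphical one. The bounds of Theorem 11 are tight only up to a constant. For graphs that violate Assumption 2, a combinatorial criterion in terms of both the graph and the sizes remains open.

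## Appendix A. Relation to existing literature

### A.1 Domain pivots

Identification at every regular model holds if and only if $B\cap S=\emptyset$. One direction is Theorem 6(a). For the other, apply Theorem 6(c) after deleting all edges out of $Y$, which changes neither $\Omega$ nor $B$.

For a fixed graph, the condition of Boeken et al. should accordingly be read as saying that $\{X,Z\}$ *contains* a pivot. For example, take $A\to Y\to R$ without bidirected edges, with $S=Z=\{A,R\}$. Conditioning on $R$ connects $D$ to $Y$, so $\{X,A,R\}$ is not a pivot, whereas $\{X,A\}$ is.

### A.2 Nested Markov models

Conditions (V2) and (V3) are linear versions of the recursive factorisation behind the nested Markov model (Richardson et al., 2023). Evans (2018) showed that on finite state spaces the hidden variable model has the same dimension as the nested model, by perturbing the uniform distribution. Lemma 16 below adapts this idea to our needs. It starts from an arbitrary regular model and leaves the source domain exactly unchanged.

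### A.3 Partial identification

Jalaldoust et al. (2025) bound target quantities by optimising over canonical causal models. Zhang et al. (2026) bound the effect of an untried prediction model from trial data, under monotonicity assumptions. Theorem 11 needs no monotonicity, and replaces the optimisation over models by one linear program at the cost of a constant factor.

## Appendix B. Proofs

Two identities hold for both $Q$ and $Q^*$:

$$\int Q[C]\,d\lambda_v=Q[C\setminus\{v\}]\quad\text{if $v$ is a sink of }G[C], \tag{4}$$

$$Q[C]=Q[N]\,Q[C\setminus N]\quad\text{if $N$ is a union of districts of }G[C]. \tag{5}$$

The first holds because only the factor $p_v$ depends on $v$. The second holds because $N$ and $C\setminus N$ share no exogenous variable. Since the $\lambda_v$ are probability measures, integrating over a variable on which a function does not depend leaves that function unchanged.

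**Lemma 13.** Let $M$ be regular, and let $M'$ be any model.

(i) If $M$ and $M'$ have the same source distribution, then their kernels $Q[C]$ agree almost everywhere for every reachable $C$.

(ii) Suppose that $Y\in C$ and that $C\setminus K(C)$ contains no child of $Y$. If $\int Q^*[C]\,d\lambda_Y$ agrees almost everywhere in the two models, then so does $Q^*[C\setminus K(C)]$.

*Proof.* This is the argument of Tian and Pearl (2002). Order $C$ topologically, and let $N$ be a union of districts of $G[C]$. For $v\in N$, identity (5) gives

$$Q[C_{\le v}]\,Q[N_{<v}]=Q[C_{<v}]\,Q[N_{\le v}]. \tag{6}$$

Hence $Q[N]=\prod_{v\in N}Q[C_{\le v}]/Q[C_{<v}]$ wherever the denominators are positive. By (4), all factors on the right are integrals of $Q[C]$. If $Q[C]$ agrees in the two models, these factors therefore agree and are positive almost everywhere. Part (i) follows by induction on the steps that lead to a reachable set.

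For (ii), take $N=C\setminus K(C)$ and integrate the starred version of (6) over $y$. The kernels of subsets of $N$ do not depend on $y$, so

$$Q^*[N]=\prod_{v\in N}\frac{\int Q^*[C_{\le v}]\,d\lambda_Y}{\int Q^*[C_{<v}]\,d\lambda_Y}.$$

Every numerator and denominator is an integral of $\int Q^*[C]\,d\lambda_Y$. ∎

**Proof of Lemma 5.** Passing to an ancestral subset is a sequence of sink deletions. All sets visited are therefore reachable and contain $B\cup\{W\}$, so an answer yes is correct.

Suppose the procedure answers no at the set $C^\circ$. Then $C^\circ$ is bidirected-connected, and all its sinks lie in $B\cup\{W\}$. Consider any sequence of steps from $V$ to a set $C\supseteq B\cup\{W\}$. We claim that every set in the sequence contains $C^\circ$. A deleted sink is not in $B\cup\{W\}$, and it is not another vertex of $C^\circ$, because those have children in $C^\circ$. A district that contains $B$ contains the connected set $C^\circ$. This proves the claim, and hence $W\in K(C)$. The procedure has at most $|V|$ rounds, each consisting of two graph searches. ∎

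**Proof of Theorem 6(a).** By (4) and (5), the densities of $\Omega$ in the two domains are $Q[B]\,Q[\Omega\setminus B]$ and $Q[B]\,Q^*[\Omega\setminus B]$. The second factors do not depend on $y$. The conditional density of $Y$ given $\Omega\setminus\{Y\}$ is therefore $Q[B]/\int Q[B]\,d\lambda_Y$ in both domains. By Lemma 13(i) it is the same in all models with the source distribution of $M$. Thus the bounded function $\mathbb E[Y\mid\Omega\setminus\{Y\}]$ is a pseudo-label. ∎

### B.1 Identification from a proxy

Throughout this subsection, the hypotheses of Theorem 6(b) hold.

*Existence of a reduction.* Take a sequence of steps that exhibits a proxy. Stop it at the first set $C$ for which $C\setminus K(C)$ contains a child $W$ of $Y$. This $W$ is a proxy. All sets so far contain $B$, so each earlier district step passed to the district of $Y$, and none discarded a child of $Y$. Now delete the vertices of $C\setminus\Omega$ in reverse topological order. Each is a sink when it is deleted, because $\Omega$ is ancestral. The vertex $W$ is among them. It is still outside the district of $Y$ when deleted, because deletions can only split districts. Finally, pass from $C\cap\Omega$ to its district $B$.

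The district $N$ of $W$ in $G[C_W]$ is disjoint from $S$. Indeed, by Assumption 2 a vertex of $N\cap S$ would belong to $K(C_W)$. By (5),

$$Q^*[C_W]=\kappa\,Q^*[C_W\setminus\{W\}],\qquad \int\kappa\,d\lambda_W=1. \tag{7}$$

**Lemma 14.** Compute $\omega$ and $\mathsf T$ in a regular model $M$. Every model $M'$ with the same $\mathbb P(X,Y,Z)$ and $\mathbb P^*(X,Z)$ satisfies

$$\big\|\,\mathbb E^*_{M'}[\omega\beta-Y\mid X]\,\big\|_{L^1}\le \sup(\omega\,p^*_{M'})\ \|\mathsf T\beta-y\|_{L^1(\lambda)}. \tag{8}$$

If $S$ is a clique, it suffices that $M'$ has the same source distribution.

*Proof.* We first show that $M'$ has the same $\kappa$, $Q^*[N_j]$ and $Q^*[\Omega\setminus B]$ as $M$, almost everywhere. For $\kappa$ this is Lemma 13(i), since $N$ and $N\setminus\{W\}$ are reachable.

Next follow the function $\int Q^*[C]\,d\lambda_Y$ along the reduction. For $C=V$ it is the unlabelled target density, so it agrees in the two models. A sink step integrates it. At a district step, $Q^*[N_j]$ agrees by Lemma 13(ii), and the step divides by this kernel. Agreement is thus preserved throughout. Lemma 13(ii) with $C=\Omega$ handles $Q^*[\Omega\setminus B]$.

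If $S$ is a clique, then $S\cap C\subseteq K(C)$ for all $C\supseteq B$. The sets $N_j$ and $\Omega\setminus B$ are then unshifted unions of districts of reachable sets, and Lemma 13(i) suffices.

Now compute in $M'$. Let $\Phi$ be the numerator of $\omega$. It is a function of $\bar B$, and $\Phi\,Q^*[B]$ is the target density of $\bar B$. Since $B$ meets $S$, we have $X\in\bar B$. Let $a(X)$ be bounded, and let $\phi$ be a $\lambda$-integrable function of $N\cup\mathrm{pa}(N)$. Apply the steps of the reduction to

$$\mathbb E^*[a\,\omega\,\phi]=\int a\,\phi\,\Phi\,\frac{Q^*[V]}{\prod_jQ^*[N_j]}\,d\lambda .$$

A district step cancels one factor of the denominator, by (5). A deleted sink is neither a member nor a parent of any later set. So it is not an argument of $a$, of $\Phi$, or of the remaining denominator. If it is deleted before $W$, it is not an argument of $\phi$ either, and it can be integrated out by (4). On reaching $C_W$ we have

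$$\mathbb E^*[a\,\omega\,\phi]=\int a\,\phi\,\Phi\,\frac{\kappa\,Q^*[C_W\setminus\{W\}]}{\prod_{j\text{ later}}Q^*[N_j]}\,d\lambda .$$

Only $\phi$ and $\kappa$ depend on $w$ here. By (7), it follows that $\mathbb E^*[a\omega\beta]=\mathbb E^*[a\omega\,\mathsf T\beta]$. For $\phi=y$ we can continue to the end of the reduction, which gives

$$\mathbb E^*[a\omega Y]=\int a\,y\,\Phi\,Q^*[B]\,d\lambda=\mathbb E^*[aY].$$

Thus $\mathbb E^*[a(\omega\beta-Y)]=\mathbb E^*[a\omega(\mathsf T\beta-Y)]$. Taking the supremum over $|a|\le1$ gives (8). ∎

**Lemma 15.** Generically, $\inf_\beta\|\mathsf T\beta-y\|_{L^1(\lambda)}=0$.

*Proof.* Let $O_m$ be the set of regular models for which the infimum is below $1/m$. It is open, because $\kappa$ depends continuously on the model. We show that it is dense.

Let $g(w,y)$ be bounded, with $\int g\,d\lambda_W=0$. For small $\varepsilon>0$, replacing $p_W$ by $p_W+\varepsilon g$ gives a regular model. This adds $\varepsilon g\,Q[N\setminus\{W\}]$ to $Q[N]$, so it replaces $\kappa$ by $\kappa+\varepsilon g$. Write $\mathsf T_\varepsilon$ for the new operator. For sets $E_j$ of positive $\lambda_W$-measure, put $\psi_j=\mathbb 1_{E_j}/\lambda_W(E_j)$.

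*Case 1: $W$ has infinite size.* Choose a bounded truncation $\tilde y$ of $y$ with $\|\tilde y-y\|_1<1/(2m)$. Take disjoint sets $E_1,\dots,E_{2n}$ of positive measure. Each function $\mathsf T(\psi_{2j}-\psi_{2j-1})$ is bounded in absolute value by $\sup\kappa$. By averaging over independent random signs, there are $\sigma_j\in\{-1,1\}$ such that

$$\beta_0=\frac1n\sum_{j=1}^n\sigma_j(\psi_{2j}-\psi_{2j-1})\quad\text{satisfies}\quad\|\mathsf T\beta_0\|_2\le\frac{\sup\kappa}{\sqrt n}.$$

Put $\zeta=\sum_j\sigma_j\mathbb 1_{E_{2j}}$ and $g=\tilde y\,(\zeta-\int\zeta\,d\lambda_W)$. Then $|g|\le2\sup|\tilde y|$ for every $n$, and $\int\beta_0\,g\,d\lambda_W=\tilde y$. Hence

$$\mathsf T_\varepsilon(\beta_0/\varepsilon)=\tilde y+\mathsf T\beta_0/\varepsilon .$$

Choosing first $\varepsilon$ small and then $n$ large gives a nearby model in $O_m$.

*Case 2: $W$ has finite size.* Then $Y$ has finitely many values $y_1,\dots,y_d$. Partition the values of $W$ into non-empty sets $E_1,\dots,E_d$, and put $g(w,y_i)=\psi_i(w)-1$. For each value $b$ of the arguments of $\kappa$ other than $w$ and $y$, define the stochastic matrix

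$$\Gamma_{ij}(b)=\int_{E_j}\kappa(w,y_i,b)\,d\lambda_W .$$

The perturbation turns it into $\Gamma^\varepsilon=\Gamma+\varepsilon(I-\mathbf 1\ell^\top)$, where $\ell_j=\lambda_W(E_j)$. This matrix fixes $\mathbf 1$ and acts on $\mathbb R^d/\mathbb R\mathbf 1$ as $\Gamma+\varepsilon I$. For each $b$ it is therefore singular for at most $d-1$ values of $\varepsilon$. By Fubini's theorem, for almost every $\varepsilon$ it is invertible for almost every $b$.

For such $\varepsilon$, let $\beta(\cdot,b)$ be constant on each $E_j$, with vector of values $\Gamma^\varepsilon(b)^{-1}(y_1,\dots,y_d)^\top$. Then $\mathsf T_\varepsilon\beta=y$ almost everywhere. To make $\beta$ bounded, set $\beta(\cdot,b)=0$ whenever this vector is undefined or its norm exceeds a threshold. The resulting $L^1$ error tends to zero as the threshold grows, so the perturbed model is in $O_m$.

If all variables are finite, the finitely many functions $\det\Gamma(b)$ are rational in the parameters, and we have shown that none vanishes identically. Their zero sets have Lebesgue measure zero. ∎

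**Proof of Theorem 6(b).** By Lemma 15 a sequence $\beta_n$ exists generically. By Lemma 14, the same functions $\omega\beta_n$ satisfy (2) in every model with the same data. They do not depend on $y$, so the right-hand side of (2) is determined by $\mathbb P^*(X,Z)$.

To see that identification fails at some regular model, apply part (c), proved next, to $G$ with all edges out of $Y$ deleted. Models for that graph are also models for $G$. ∎

### B.2 Non-identifiability

Fix a regular model $M$. Let $\mathcal A_C$ be the linear span of the functions

$$\mathbb E\prod_{v\in C}k_v(v,\mathrm{pa}(v),\tilde U_v). \tag{9}$$

Here the $k_v$ are bounded and measurable, $\tilde U$ consists of finitely many independent copies of the exogenous variables of $M$, and $\tilde U_v$ denotes the copies attached to $v$.

We have $Q^*[C]\in\mathcal A_C$. By using separate copies, we also have $\mathcal A_C\cdot\mathcal A_{C'}\subseteq\mathcal A_{C\cup C'}$ for disjoint $C$ and $C'$. Call a variation *admissible* if $\delta_C\in\mathcal A_C$ for all $C$. On finite state spaces every variation is admissible, because the indicator of a configuration of $C\cup\mathrm{pa}(C)$ has the form (9).

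**Lemma 16.** Let $\delta$ be an admissible variation anchored at $S_0$. For all small $t\ge0$ there is a regular model $M_t$ that has target density $p^*+t\delta_V$, and has the same source kernels $Q[C]$ as $M$ for all $C\subseteq V$.

*Proof.* **Step 1: decomposition.** Let $H$ be a bidirected-connected set that meets $S_0$. Let $f\in\mathcal A_H$ integrate to zero over each sink of $G[H]$. Define

$$e_C=f\,Q^*[C\setminus H]\ \text{ if }H\subseteq C,\qquad e_C=0\ \text{ otherwise}. \tag{10}$$

We check that $e$ is an admissible variation. Admissibility and (V1) are immediate. If $H\not\subseteq C$, both sides of (V2) and (V3) vanish, so let $H\subseteq C$. A sink of $G[C]$ that lies in $H$ is a sink of $G[H]$ and is not an argument of $Q^*[C\setminus H]$, so both sides of (V2) are zero. A sink outside $H$ is not an argument of $f$, so (V2) follows from (4). The district $K$ in (V3) contains $H$, so (V3) follows from (5).

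List the reachable sets in order of increasing size, and let $H$ be the first with $\delta_H\neq0$. By (V1) it meets $S_0$. By (V3) it is bidirected-connected. By (V2), $\delta_H$ integrates to zero over each sink. Subtract from $\delta$ the variation (10) with $f=\delta_H$. The remainder vanishes on $H$ and on all earlier sets. Repeating this finitely often gives

$$\delta_V=\sum_{i=1}^nf_i\,Q^*[V\setminus H_i], \tag{11}$$

where each pair $(H_i,f_i)$ is as in (10).

**Step 2: centring.** We show that, after splitting the terms of (11), we may assume

$$f_i=\mathbb E\prod_{v\in H_i}g_{i,v}(v,\mathrm{pa}(v),\tilde U^i_v),\qquad\int g_{i,v}\,d\lambda_v=0\quad\text{for all }v\in H_i, \tag{12}$$

with bounded $g_{i,v}$. Write $f_i$ as a finite sum of terms (9).

For a sink $v$ of $G[H_i]$, the operation $f\mapsto f-\int f\,d\lambda_v$ fixes $f_i$, and in each term it acts on $k_v$ alone. So the factors of the sinks may be taken to be centred.

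For a vertex $v$ that is not a sink, choose a child of $v$ in $H_i$ and a set $E$ with $0<\lambda_v(E)<1$. Write $k_v=\mathbb 1_E(v)\,k'+\mathbb 1_{E^c}(v)\,k''$. Here $k'$ equals $k_v$ on $E$ and equals $-\lambda_v(E^c)^{-1}\int_Ek_v\,d\lambda_v$ on $E^c$, and $k''$ is defined symmetrically. Both are bounded and centred in $v$. Do this for all non-sinks, expand the product, and move each indicator into the factor of the chosen child. Multiplying a centred factor by a function of a parent leaves it centred. This proves (12).

**Step 3: construction.** Add the following mutually independent exogenous variables to $M$:

- fresh copies $\tilde U^1,\dots,\tilde U^n$;
- for each $i$, a fair sign on every edge of a bidirected spanning tree of $H_i$;
- a uniform variable $J\in\{1,\dots,n\}$, attached to the clique $S_0$.

For $v\in H_i$, let $\xi_{i,v}$ be the product of the signs on the edges of the $i$-th tree at $v$. For $F\subseteq H_i$, the product $\prod_{v\in F}\xi_{i,v}$ is the product of the signs on the tree edges that leave $F$. Its expectation is one if $F=\emptyset$ or $F=H_i$, and zero otherwise.

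Put $\varepsilon_i=(nt)^{1/|H_i|}$. Let $a_{i,v}=\mathbb 1\{J=i\}$ for $v\in S_0$, and $a_{i,v}=1$ for $v\notin S_0$. Add

$$\sum_{i:\,v\in H_i}\varepsilon_i\,a_{i,v}\,\xi_{i,v}\,g_{i,v}$$

to the target mechanism of every $v$, and also to the source mechanism of every $v\notin S$. By (12) the new mechanisms integrate to one. For small $t$ they are bounded away from zero. They define a regular model $M_t$.

Expand a kernel of $M_t$. Each term selects disjoint sets $F_i\subseteq H_i$ of vertices that contribute their $i$-th perturbation. After averaging over the signs, only terms with every $F_i\in\{\emptyset,H_i\}$ survive.

In the source, $F_i=H_i$ is impossible, because $H_i$ contains a shifted vertex. All source kernels are therefore unchanged.

In the target, $F_i=H_i$ brings a factor $\mathbb 1\{J=i\}$, so at most one $F_i$ is non-empty. The corresponding term of the density is

$$n^{-1}\varepsilon_i^{|H_i|}f_i\,Q^*[V\setminus H_i]=t\,f_i\,Q^*[V\setminus H_i].$$

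By (11), the target density is $p^*+t\delta_V$. ∎

**Proof of Theorem 6(c).** Choose $s\in B\cap S$. Since $X$ is a parent of $s$, the vertex $s$ is not an ancestor of $X$, so it is an ancestor of $Y$. Hence $\Omega$ is the set of ancestors of $Y$. For each $u\in\Omega\setminus\{Y\}$, choose a child $c(u)\in\Omega$.

For each $v\in\Omega$, choose a bounded function $\chi_v$ of $v$ with mean zero and variance one under $\lambda_v$. For $Y$ take a standardised threshold indicator, so that $\int y\chi_Y\,d\lambda_Y\ne0$. Put

$$g_v=\chi_v\prod_{u:\,c(u)=v}\chi_u,\qquad f=\prod_{v\in B}g_v .$$

Fix a value $y_0$ of $Y$. For reachable $C$ define

$$\delta_C=f\cdot Q^*[C\setminus B]\big|_{y=y_0}\ \text{ if }B\subseteq C,\qquad\delta_C=0\ \text{ otherwise}. \tag{13}$$

In the second factor, the children of $Y$ read $y_0$ in place of the outcome.

*The family (13) is an admissible variation anchored at $\{s\}$.* Admissibility and (V1) are immediate, and (V2) and (V3) are trivial unless $B\subseteq C$. If a sink $v$ of $G[C]$ lies in $B$, then $g_v$ is the only factor that depends on $v$, and the integral over $v$ vanishes. If it lies outside $B$, we use (4). This proves (V2).

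The district in (V3) is $K=K(C)$, and (5) gives

$$\delta_C=\delta_K\cdot Q^*[C\setminus K]\big|_{y=y_0}.$$

Because there is no proxy, $C\setminus K$ contains no child of $Y$. The substitution $y=y_0$ therefore has no effect on the last factor, which proves (V3).

*The data do not change.* The only factor of $\delta_V$ that depends on $y$ is $\chi_Y$, so $\int\delta_V\,d\lambda_Y=0$. The models $M_t$ of Lemma 16 thus have the same source kernels and the same $\mathbb P^*(X,Z)$ as $M$.

*The target mean does change.* Integrating out $V\setminus\Omega$ in reverse topological order gives

$$\mathbb E^*_{M_t}[Y]-\mathbb E^*_M[Y]=t\,\Lambda(M),\qquad\Lambda(M)=\int y\,f\,Q^*[\Omega\setminus B]\,d\lambda .$$

Consider the model with mechanisms $1+\varepsilon g_v$ for $v\in\Omega\setminus B$, and $1$ for all other $v$. It is regular for small $\varepsilon$. At this model $\Lambda$ is a polynomial in $\varepsilon$, in which $\varepsilon^{|\Omega\setminus B|}$ has the coefficient

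$$\int y\prod_{v\in\Omega}g_v\,d\lambda=\int y\,\chi_Y\prod_{u\in\Omega\setminus\{Y\}}\chi_u^2\,d\lambda=\int y\,\chi_Y\,d\lambda_Y\ne0 .$$

So $\Lambda$ is non-zero at some regular model. It is continuous, and it is a polynomial along every segment in the convex set of regular models. Hence $\{\Lambda\neq0\}$ is open and dense. If all variables are finite, its complement has Lebesgue measure zero.

On this set $\mathbb E^*[Y]$ is not identified. The distribution of $X$ is observed, so $\mathbb E^*[Y\mid X]$ is not identified either. ∎

### B.3 Remaining proofs

**Proof of Theorem 8.** The case $B\cap S=\emptyset$ was settled in the proof of Theorem 6(a). Assume $B\cap S\neq\emptyset$, which then also holds in $G^+$. Every model for $G$ is a model for $G^+$. For fixed exogenous variables permitted by $G$, the two graphs have the same regular models.

If $G^+$ has a proxy, then Lemma 15 and the last sentence of Lemma 14, applied to $G^+$, give pseudo-labels generically.

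Otherwise, apply the proof of Theorem 6(c) to $G^+$, at a model $M$ with $\Lambda(M)\ne0$. The only exogenous variables of $M_t$ that $G$ does not permit are signs on added edges. These edges have both ends in $S$, so their signs enter only the target mechanisms of shifted vertices. Freezing these signs at any values therefore gives a model for $G$ with the source distribution of $M$.

The target distribution of $M_t$ is the average of the target distributions of these finitely many frozen models, and all of them have the same distribution of $X$. Pseudo-labels for $M$ would thus be valid in $M_t$ too. This is impossible, because $M$ and $M_t$ have the same $\mathbb P^*(X,Z)$ but different $\mathbb E^*[Y]$. ∎

**Proof of Proposition 9.** Condition throughout on $X=x$, and write

$$\pi_a=\mathbb P^*(A=a),\qquad r_a(l)=\mathbb P^*(Y=1\mid a,l),\qquad o_a(l)=\mathbb P^*(W=1\mid a,l).$$

The unlabelled target data consist of $\pi$, $\mathbb P(l\mid a)$ and $o$. Since $W$ is unconfounded, $o_a=\alpha_a+\gamma_ar_a$, where $\alpha_a$ and $\gamma_a$ describe its target mechanism. By (4),

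$$\sum_a\pi_a\,r_a(l)=\mathbb P(Y=1\mid\mathrm{do}(x,l)). \tag{14}$$

The set $\{Y\}$ is reachable and unshifted, so the source distribution determines the right-hand side.

*Three values.* We have $r_a=\sum_u\mathbb P^*(u\mid a)\,\mu_u$, where $\mu_u(l)=\mathbb P(Y=1\mid l,u)$. Generically the matrix $\mathbb P^*(u\mid a)$ is invertible, the vectors $\mathbf 1,\mu_0,\mu_1\in\mathbb R^3$ are independent, and $\gamma_0\gamma_1\neq0$. Then $\mathbf 1,o_0,o_1$ are independent.

In any model with the same data, $o_a$ is not constant, so $r_a=s_a\mathbf 1+t_ao_a$ for some scalars $s_a,t_a$. Equation (14) determines $t_0$, $t_1$ and $\sum_a\pi_as_a$. These in turn determine

$$\mathbb E^*[Y\mid x]=\sum_a\pi_as_a+\sum_a\pi_at_a\sum_l\mathbb P(l\mid a)\,o_a(l).$$

*Two values.* Put $d_a=r_a(1)-r_a(0)$, and let

$$t_0=\frac{d_1}{\pi_0},\qquad t_1=-\frac{d_0}{\pi_1},\qquad s=-\sum_a\pi_at_ar_a(0),\qquad e_a(l)=s+t_ar_a(l).$$

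Then $\sum_a\pi_ae_a(l)=0$ for both values of $l$. The function $f=\mathbb 1\{X=x\}(2y-1)\pi_ae_a(l)$ thus sums to zero over $a$ and over $y$. It defines a variation (10) with $H=\{A,Y\}$, anchored at $\{A\}$. By Lemma 16, for small $\varepsilon>0$ we can replace $r_a$ by $r_a+\varepsilon e_a$ without changing the source, $\pi$ or $\mathbb P(l\mid a)$.

The new $r_a$ is an affine function of the old one, close to the identity. A small change of $\alpha_a$ and $\gamma_a$ therefore restores $o_a$, and this change is allowed because $W\in S$. All data are now unchanged, while $\mathbb E^*[Y\mid x]$ has changed by

$$\varepsilon\,d_0d_1\big(\mathbb P(L=1\mid A=0)-\mathbb P(L=1\mid A=1)\big).$$

This is generically non-zero. ∎

**Proof of Theorem 11.** (a) Let $M'$ have the source distribution of $M$. By (4), (5) and Lemma 13(i), the differences $Q^*_{M'}[C]-Q_M[C]$ form a variation anchored at $S$. Hence $p^*_{M'}(x,\cdot)-p(x,\cdot)\in\mathcal D_x$. No ancestor of $X$ is shifted, so $X$ has the same distribution in both domains. It follows that $\mathbb E^*_{M'}[\varphi\mid x]=\mathbb E[\varphi\mid x]$. The claim follows by taking the conditional target expectation of $y-h-\varphi$, which is bounded in absolute value by $\Delta(x)$.

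(b) The number $\Delta(x)$ is the distance, in the supremum norm, from $y$ to a linear subspace. By finite-dimensional duality there is a $\gamma\in\mathcal D_x$ that is orthogonal to all functions of $z'$ and satisfies

$$\int|\gamma|\,d\lambda\le1,\qquad\int y\,\gamma\,d\lambda=\Delta(x).$$

Take a variation whose slice at $x$ is $\gamma$, and multiply it by $\mathbb 1\{X=x\}$. The result $\delta$ is again a variation. Indeed, whenever $C$ meets $S$, the vertex $X$ lies in $\mathrm{pa}(C)$ and is not a sink of $G[C]$.

Lemma 16 gives models $M_t$, $0\le t\le t_0$, with the same source distribution and the same $\mathbb P^*(X,Z')$ as $M$. In $M_t$ the value of $\mathbb E^*[Y\mid x]$ has increased by $t\Delta(x)/p(x)$, where the density $p(x)$ is at most the size of $X$.

It remains to bound $t_0$ from below. Let $\eta\in(0,1]$ be a lower bound on the mechanisms of $M$. The function $|\delta_V|$ is at most the number of configurations of $V$. By (V1)–(V3), every $|\delta_C|$ is at most $\eta^{-|V|}\sup|\delta_V|$. Step 1 of Lemma 16 makes at most $2^{|V|}$ subtractions, and all kernels are bounded in terms of the sizes. In Step 2 we may expand each $f_i$ in indicators of configurations. So $n$ and all $\sup|g_{i,v}|$ are bounded in terms of $G$, the sizes and $\eta$. The perturbations in Step 3 are then below $\eta/2$ for all $t\le t_0$, where $t_0>0$ depends only on these quantities. ∎

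**Proof of Proposition 12.** For part (c), use the models $M_t$ with the same $\rho$.

For part (b), let $M'$ and $\rho'$ produce the same data as $M$ and $\rho$. The proof of Lemma 14 used the source distribution only to show that $\kappa$ agrees in the two models. The kernels $Q^*[N_j]$ agree because of the unlabelled target data. Since $S$ is a clique, they equal $Q[N_j]$.

Apply the steps of the reduction up to $C_W$ to the selected source density, dividing by $Q[N_j]$ at district steps and integrating at sink steps. No deleted sink lies in $\bar B$, so the result is proportional to $\rho\,Q[C_W]$. It is the same in both models, and is positive almost everywhere. Since $W\notin\bar B$, dividing it by its integral over $w$ cancels $\rho$ and the normalising constant. What remains is $Q[C_W]/Q[C_W\setminus\{W\}]=\kappa$. Hence $\kappa$ agrees in the two models, and (8) holds as before. ∎
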